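# Targeted Optimality with No-Regret: The Price of Best Responding to Memory-Bounded Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in a repeated game would like to best respond to memory-bounded agents and to have no regret against everyone else. Chakraborty and Stone achieved the first goal with the security value as a fallback. They asked whether that fallback can be replaced by no-regret.

This article answers the question in every matrix game, with rates that are tight up to logarithmic factors. The answer depends on the opponent's *capacity*, which measures how much information about the learner's actions its own actions can carry. We give an algorithm, TONE, that over $T$ rounds falls short of the best response to memory-bounded agents by $\tilde O(r)$, for any chosen $r\ge\sqrt T$. Against *every* opponent its regret is $\tilde O(\sqrt T+(1+I)T/r)$, where $I$ is that opponent's unknown capacity. In every nontrivial game, every learner with shortfall $r$ suffers regret $\Omega(\min\{T,IT/r\})$ against some opponent of capacity $I$. Unrestricted no-regret is therefore impossible, and a single algorithm attains the optimal substitute for all $I$ at once. Safety is retained, and Nash equilibrium play in self-play can be added.

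**Keywords:** Multiagent Learning, Memory-bounded agents, No-regret learning

## 1. Introduction

Multiagent Learning (MAL) has two standard ways of judging a learner in a repeated game. *No-regret*, or universal consistency, compares the learner with the best fixed action against the actions the others actually played (Hannan, 1957; Fudenberg and Levine, 1995). It needs no assumption about the other agents, but it ignores how they would have reacted to different play. *Targeted optimality* asks for a true best response, reactions included, but only against a chosen class of agents (Powers et al., 2007).

The CMLeS algorithm of Chakraborty and Stone (2014) achieves targeted optimality against memory-bounded agents, convergence in self-play, and the security value against all others. The last guarantee is weak, since it lets the learner ignore an easily exploited opponent. Their article closes by asking for an algorithm that guarantees no-regret in its place, or for a proof that none exists.

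The difficulty appears already in Prisoner's Dilemma. Suppose both players have been cooperating, so that the learner's regret is growing linearly. If the opponent cooperates *because* the learner does, this regret is the cost of a best response. Otherwise it is a mistake. Only an experiment can separate the two cases, and experiments cost both payoff and regret. Moreover, the opponent may react very weakly, may change over time, and may imitate a memory-bounded agent for as long as it is being examined.

We determine how far the two criteria can be reconciled. Our algorithm, *T*argeted *O*ptimality with *N*o-r*E*gret (TONE), takes a budget $r$ and achieves three objectives over $T$ rounds:

- **Targeted optimality:** its payoff is within $\tilde O(r)$ of the best response to any agent in the target class;
- **No-regret:** its regret against any opponent of capacity $I$ is $\tilde O(\sqrt T+(1+I)T/r)$;
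- **Safety:** its payoff against any opponent is at most $\tilde O(r)$ below the security level.

Here $\tilde O$ hides logarithms and constants that depend on the game and the target class. The result has three main consequences.

1. With $r$ near $\sqrt T$, one algorithm has the square-root rate both as a best responder to memory-bounded agents and as a regret minimizer against arbitrary action sequences. It also has no regret against slowly adapting learners, such as exponential weights and gradient ascent with the usual step sizes.
2. The trade-off is optimal in every game (Table I). In particular, a learner with shortfall $r$ can have no regret up to capacity about $r$, and no further.
3. TONE is a reduction. It applies to any target class that can be learned at a square-root rate.

*Table I. Optimal worst-case regret against opponents of capacity $I\ge1$, among learners with shortfall $r$, up to logarithmic factors (Corollary 5.3).*

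| Game | Optimal regret |
|---|---|
| trivial (Definition 7) | $0$ |
| nontrivial, with a weakly dominant action | $\min\{T,\ IT/r\}$ |
| no weakly dominant action | $\sqrt T+\min\{T,\ IT/r\}$ |

Section 2 fixes the concepts. Section 3 presents TONE. Section 4 removes its inputs and adds self-play. Section 5 proves the lower bounds, Section 6 discusses related work, and Section 7 concludes.

## 2. Background and Concepts

We treat all the other agents as one *opponent*. The learner's action set $A$ and the opponent's action set $B$ are finite, each with at least two elements. The learner knows its payoff function $u:A\times B\to[0,1]$, which we extend linearly to mixed actions. Moves are simultaneous and are observed after each round. A *policy* maps histories to mixed actions. The security value is $SV=\max_{x\in\Delta A}\min_b u(x,b)$.

DEFINITION 1. *Regret: For a collection of $s$ rounds, let*
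$$X_s=\sum_{i=1}^s u(a_i,b_i),\qquad W_s=\max_{a\in A}\sum_{i=1}^s u(a,b_i).$$
*The regret of those rounds is $W_s-X_s$. We write $\mathrm{Reg}_t$ for the regret of the first $t$ rounds.*

Note that $W_s$ depends only on the opponent's actions, and that $W_s\ge s\cdot SV$. If the rounds are partitioned, the total regret is at most the sum of the regrets of the parts.

Besides $u$, we use the auxiliary payoff functions
$$v_a(a',b)=\tfrac12\big(u(a,b)+u(a',b)\big),\qquad a\in A.$$
Let $\mathcal V=\{u\}\cup\{v_a:a\in A\}$.

DEFINITION 2. *Memory-bounded agent: An agent has memory size $K$ if its mixed action $\pi(\cdot|x)$ depends only on the list $x$ of the last $K$ joint-actions, with blanks before round 1. It belongs to $\mathcal M(K,H)$ if, for each $v\in\mathcal V$, there are a number $g_v$ and a function $\phi$ with values in $[0,H]$ such that at every feasible $x$,*
$$g_v+\phi(x)=\max_a\sum_b\pi(b|x)\big[v(a,b)+\phi(x\circ(a,b))\big].\tag{1}$$
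*Here $x\circ(a,b)$ is the updated list.*

Equation 1 is the average-reward optimality equation of the Markov Decision Process (MDP) induced by the agent, and $g_v$ is the optimal long-run average. It is solvable whenever that MDP is weakly communicating, which includes the unichain case (Puterman, 1994). If every state can be reached from every other in expected time at most $H$, then this $H$ suffices (Bartlett and Tewari, 2009).

TONE uses only the following property of its target class.

DEFINITION 3. *Learnable class: A class of opponents is $D$-learnable at horizon $T$ if there are policies $L_v$, $v\in\mathcal V$, and for each opponent in the class numbers $g_v$, with the following property. Starting after any feasible history, each of these statements holds with probability at least $1-T^{-3}$:*

*(i) under any given policy, $\sum_{i\le s}v(a_i,b_i)\le g_vs+D\sqrt s$ for all $s\le T$;*

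*(ii) under $L_v$, $\sum_{i\le s}v(a_i,b_i)\ge g_vs-D\sqrt s$ for all $s\le T$.*

*We write $U^*=g_u$ and call $tU^*-X_t$ the shortfall at time $t$.*

LEMMA 2.1. *Let $N_K=2(|A||B|)^K$. The class $\mathcal M(K,H)$ is $D$-learnable with $D=O\big((1+H)|B|\sqrt{N_K\ln(N_K|B|T)}\big)$.*

This is the standard optimistic argument of Jaksch et al. (2010) and Bartlett and Tewari (2009). Appendix A gives a proof for our setting.

We next measure how strongly an arbitrary opponent reacts. Call an opponent *oblivious* if its mixed action depends only on its own past actions. Its action sequence may have any law, but the learner cannot affect that law.

DEFINITION 4. *Capacity: The capacity of an opponent $\pi$ over $T$ rounds is*
$$\mathrm{Cap}_T=\inf_{\pi'\text{ oblivious}}\ \sup_{\sigma}\ \mathbb E^{\sigma,\pi}\sum_{t=1}^T \mathrm{KL}\big(\pi(\cdot|h_t)\,\|\,\pi'(\cdot|h_t)\big),\tag{2}$$
*where $\sigma$ ranges over the learner's policies and $h_t$ is the history before round $t$.*

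By the chain rule, the expectation in Equation 2 is the relative entropy between the laws of play against $\pi$ and against $\pi'$. This remains true if the learner's private coins are included in the play.

Every opponent has capacity at most $T\ln|B|$, and an oblivious one has capacity $0$. If the opponent's action sequence always lies in a fixed set of $n$ sequences, its capacity is at most $\ln n$: take $\pi'$ uniform on that set. For example, an opponent that adaptively alters a fixed sequence in at most $k$ rounds has capacity $O(k\ln(|B|T))$.

DEFINITION 5. *Sluggish opponent: An opponent is $\ell$-sluggish from time $t_0$ if, after every history of length at least $t_0$, any two policies of the learner induce laws of the opponent's next $\ell$ actions that are within total variation distance $1/4$.*

Oblivious opponents are $\ell$-sluggish for every $\ell$. Suppose an opponent's mixed action moves by at most $\beta$ per round in total variation. Its next $\ell$ actions can then be coupled with independent draws from its current mixed action, with failure probability at most $\beta\ell^2/2$. Hence it is $\ell$-sluggish whenever $\beta\ell^2\le1/4$.

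Finally, we use a result of Daniely et al. (2015). They give a full-information algorithm whose mixed actions have regret $O((\sqrt{\ln|A|}+\ln T)\sqrt s)$ on every interval of $s$ rounds within the first $T$, for every payoff sequence in $[0,1]$. Azuma's inequality and a union bound over intervals turn this into the following routine.

DEFINITION 6. *No-regret routine: NR is a policy with the following property against every opponent. With probability at least $1-T^{-2}$, any $s$ consecutive rounds among those in which NR is used have regret at most $\Lambda\sqrt s$, where $\Lambda=O(\ln(|A|T))$. If the learner has a weakly dominant action, NR plays it and $\Lambda=0$.*

## 3. Targeted Optimality with No-regret (TONE)

### 3.1. Inputs to TONE

The inputs are a horizon $T$, the policies $L_v$ of a $D$-learnable target class with $D\ge\max\{1,\Lambda\}$, and a budget $r$ with
$$D\sqrt T\le r\le T/6.$$
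For larger budgets, NR alone has shortfall at most $6r$. We put
$$\eta=r/T,\qquad R_0=2D^2T/r.$$
TONE is given no information about the opponent's capacity.

### 3.2. High level idea behind TONE

TONE tries to best respond, but it allows itself only a limited amount of regret while doing so. When the allowance is spent, it tests whether its private coin flips can be read back from the opponent's actions. A passed test doubles the allowance. A failed test sends TONE to NR for good.

**Algorithm 1: TONE**

1. For $k=0,1,2,\dots$ (we call this *level* $k$):
   - Set $R=2^kR_0$.
   - Run a fresh copy of $L_u$ until the regret of this run is at least $R$. Let $\tau$ be its length, $X$ its total payoff, and $a$ its best fixed action in hindsight.
   - Run TEST$(R,\tau,X,a)$. If it fails, go to Step 2.
2. Play NR in all remaining rounds.

Play stops after round $T$. As a guard, TONE also jumps to Step 2 if its total payoff after some round $t$ is below $t\cdot SV-202\,r\log_2T$. A single copy of NR is used throughout, and it is paused when not in use.

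The test rests on the following observation. Suppose a near-optimal run has regret against the action $a$. Then the learner can drive the statistic $\sum u(a,b_i)$ *above* $U^*$ per round. A no-regret policy cannot do that, because its own payoff would then exceed $U^*$. Switching between the two kinds of play therefore changes a quantity that depends only on the opponent's actions.

To raise the statistic we use $L_{v_a}$. Since $v_a$ averages the statistic with the true payoff, any payoff that $L_{v_a}$ gives up reappears as signal. Thus the cost of a trial is at most proportional to the signal it produces, however weak or strong the opponent's reaction is.

### 3.3. The TEST algorithm

Given $(R,\tau,X,a)$, set
$$\varepsilon=\frac{R}{32T}+\eta,\qquad c=\frac X\tau+\frac R{4\tau}-6\eta,\qquad h=\frac{25D^2}{\varepsilon},$$
$$s_{\max}=\Big\lceil\frac h\varepsilon\Big\rceil,\qquad N=\Big\lceil\frac{48r}h\Big\rceil,\qquad p=\frac{R}{128\,\varepsilon T}.$$
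A test starts only if $X+R\le\tau\le T$. Together with the restrictions on $r$, this gives
$$|c|\le1,\qquad h\ge100,\qquad Nh\le96r,\qquad p\le\min\Big\{\frac14,\frac R{128r}\Big\},\qquad pN\ge0.03\cdot2^k.\tag{3}$$
For the third inequality, note that $48r/h\ge48r^2/(25D^2T)\ge1$.

**Algorithm 2: TEST**

1. Perform $N$ *trials* in succession, each as follows.
   - With probability $p$, independently of the past, the trial is a *probe* and uses a fresh copy of $L_{v_a}$. Otherwise it is *ordinary* and uses NR.
   - After $s$ rounds of the trial, let $Z_s=W_s-cs$, where $W_s$ is computed on this trial alone.
   - End the trial when $|Z_s|\ge h$ or $s=s_{\max}$. Call it *low* if it ends with $Z_s\le-h$.
2. Fail as soon as one of the following occurs:
   - a probe is low;
   - the regret of a probe exceeds $4h$;
   - more than $N/4$ ordinary trials have ended without being low.
3. Pass if all $N$ trials end without failure.

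Since $|c|\le1$, every trial satisfies $-h-1\le Z_s\le h+2$ throughout.

Against a target agent, let $\mathcal G$ be the event that the guarantee of NR holds and that all applicable statements of Definition 3 hold in every run of $L_u$ and in every trial. There are at most $T$ such runs and trials, each involving at most $|A|+2$ statements. Hence $\Pr(\mathcal G)\ge1-(|A|+3)/T^2$.

The next two lemmas are the core of the analysis. They are proved in Appendices B and C.

LEMMA 3.1. *Against a target agent, on $\mathcal G$, no test fails. Moreover, the first $s$ rounds of any trial earn at least $(U^*-11\eta)s-2h$.*

LEMMA 3.2. *If the opponent is $s_{\max}$-sluggish from the start of the level-$k$ test, then that test is passed with conditional probability at most $\exp(-2^k/140)$.*

### 3.4. Guarantees of TONE

THEOREM 3.3. *Start TONE after $t_0\ge0$ rounds of arbitrary play, and measure payoffs and regret from that moment.*

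*(a) Against any target agent, with probability at least $1-(|A|+3)/T^2$, the shortfall is at most $200\,r\log_2T$ at all times $t\le T$.*

*(b) Against every opponent,*
$$\mathbb E\max_{0\le t\le T}\mathrm{Reg}_t\le\Lambda\sqrt T+O\Big(\frac{D^2T}{r}\,\big(1+\mathrm{Cap}_{t_0+T}\big)\Big).$$

*(c) Against every opponent that is $\ell$-sluggish from time $t_0$, the same expectation is at most $\Lambda\sqrt T+O(D^2T/r+DT/\sqrt\ell)$.*

*(d) Against every opponent, with probability at least $1-T^{-2}$, we have $X_t\ge t\cdot SV-203\,r\log_2T$ for all $t\le T$.*

*The implied constants are absolute.*

PROOF: *Part (a).* We have $T\ge36$ and $R_0\ge12$, and a test requires $R\le T$. So at most $\log_2T$ levels are entered. On $\mathcal G$, each run of $L_u$ has shortfall at most $D\sqrt T\le r$. By Lemma 3.1 and Equation 3, each test has shortfall at most $2hN\le192r$, plus $11\eta$ per round. Until the guard is triggered, the total shortfall is therefore at most
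$$11r+193\,r\log_2T\le200\,r\log_2T.$$

It remains to show that the guard is not triggered. By Chebyshev's inequality, a maximin policy earns at least $T\cdot SV-\sqrt T$ with probability at least $3/4$. Comparing with Definition 3(i) gives $U^*\ge SV-2r/T$. So the payoff of TONE stays above the guard's threshold.

*Part (b).* Partition the rounds into those of NR, the runs of $L_u$, and the probes. At all times, the rounds of NR have regret at most $\Lambda\sqrt T$, except on an event that adds at most 1 to the expectation.

At level $k$, the run of $L_u$ has regret at most $R+1\le2R$ at all times. Each probe has regret at most $5h$ at all times. By Equation 3, the conditional expectation of $5h$ times the number of probes is at most $5hpN\le480pr\le4R$. So a level that is entered contributes at most $6\cdot2^kR_0$ in expectation. If $J$ is the number of tests passed, we obtain
$$\mathbb E\max_t\mathrm{Reg}_t\le\Lambda\sqrt T+1+\sum_{k\ge0}6\cdot2^kR_0\Pr(J\ge k)\le\Lambda\sqrt T+1+12R_0\,\mathbb E\,2^J.\tag{4}$$

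Let $Y=2^J/280$ if $J\ge1$, and $Y=0$ otherwise. Let $P$ be the law of the whole play, including the learner's coins. Let $P'$ be the corresponding law against an oblivious opponent $\pi'$. Lemma 3.2 gives $P'(J\ge k+1)\le\exp(-2^k/140)$. Hence $P'(Y\ge y)\le e^{-y}$ for every $y>0$, and so $\mathbb E_{P'}e^{Y/2}\le2$.

The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f$ for bounded $f$. With $f=Y/2$, it yields
$$\mathbb E_PY\le2\,\mathrm{KL}(P\|P')+2\ln2 .$$
Taking the infimum over $\pi'$ gives $\mathbb E\,2^J\le560(1+\mathrm{Cap}_{t_0+T})$. Substitute this in Equation 4.

*Part (c).* Let $k_0$ be the first level with $R\ge160DT/\sqrt\ell$. From that level on, $\varepsilon\ge5D/\sqrt\ell$, so $s_{\max}\le\ell$ and Lemma 3.2 applies to the actual opponent. In the sum in Equation 4, the levels up to $k_0$ contribute $O(R_0+DT/\sqrt\ell)$. The later levels contribute at most $12R_0\sum_k2^ke^{-2^k/140}=O(R_0)$.

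*Part (d).* Before Step 2, the guard keeps the payoff above $t\cdot SV-202\,r\log_2T-1$. The first $s$ rounds of Step 2 earn at least $W_s-\Lambda\sqrt s\ge s\cdot SV-r$, by the guarantee of NR. □

## 4. Convergence with TONE (C-TONE)

We now remove the horizon and the memory bound from the inputs, and add a guarantee for self-play. In this section all agents know the whole payoff matrix and each has two designated actions, 0 and 1. They use a common rule to select a single stage Nash equilibrium, for example the lexicographically first one.

C-TONE plays in epochs $j=1,2,\dots$. Epoch $j$ opens with a handshake, in which the learner plays 0 for $j$ rounds and then plays 1 once. The epoch continues for $T_j=2^j$ further rounds, as follows.

- If every other agent performed the same handshake, the learner plays its equilibrium mixed action. Should its regret in these rounds exceed $j\sqrt{T_j}$, it switches to NR for the rest of the epoch.
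- Otherwise it runs TONE with target class $\mathcal M(K_j,j)$, where $K_j=\lfloor\log_{|A||B|}j\rfloor$, and with $r=D_j\sqrt{T_j}$. By Lemma 2.1 we may take $D_j=O(j^2)$. In the finitely many epochs where $r>T_j/6$, it runs NR.

THEOREM 4.1. *In every game, C-TONE satisfies each of the following almost surely as $t\to\infty$.*

1. *In self-play, the agents follow the Nash equilibrium joint-policy in all but $O(\log^2t)$ of the first $t$ rounds.*
2. *Against memory-bounded agents of any memory size whose induced MDP is weakly communicating, the shortfall is at most $O(\sqrt t\log^3t)$.*
3. *Against every opponent, $\mathrm{Reg}_t\le O\big((1+\mathrm{Cap}_{3t})\sqrt t\log^4t\big)$.*
4. *Against every opponent whose mixed action moves by $O(t^{-\alpha})$ in round $t$, uniformly over histories and for some $\alpha>0$, we have $\mathrm{Reg}_t\le o(t)$.*
5. *Against every opponent, $X_t\ge t\cdot SV-O(\sqrt t\log^3t)$.*

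PROOF: The handshakes occupy $O(\log^2t)$ rounds, and in self-play they all succeed. Under equilibrium play, the regret against each fixed action is a supermartingale with bounded increments. By Azuma's maximal inequality, the probability that some agent switches to NR in epoch $j$ is $e^{-\Omega(j^2)}$. The Borel–Cantelli lemma gives the first claim.

Now fix a memory-bounded opponent. Let $f_j(x)$ be the probability that it performs handshake $j$ from state $x$ while the learner plays 0 throughout. These events are disjoint for different $j$, so $\sum_jf_j(x)\le1$. The learner's final action in a handshake is simultaneous with the opponent's and cannot affect it. So handshake $j$ succeeds with probability at most $\sum_xf_j(x)$, which is summable in $j$.

Thus, from some epoch on, TONE is run with a target class containing the opponent. The failure probabilities in Theorem 3.3(a) are summable. Adding the shortfalls of the epochs gives the second claim.

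For the remaining claims, the guarantee of NR fails in only finitely many epochs. Outside those, an epoch with a successful handshake has regret $O(j\sqrt{T_j})$ at all times, and hence is safe to the same accuracy.

For the other epochs, use Theorem 3.3(b)–(d). By Markov's inequality and the Borel–Cantelli lemma, the maximal regret of epoch $j$ is eventually at most $j^2$ times the stated bound on its expectation. For large $t$, the epoch containing $t$ ends by round $3t$. In the fourth claim, the opponent is $\ell$-sluggish from the start of epoch $j$ with $\ell=\Omega(T_j^{\alpha/2})$. Summing over epochs completes the proof. □

The first claim is weaker than the convergence of CMLeS, which eventually stops signaling and needs no common selection rule. In return, the second claim needs no bound on the memory size and makes no exception for agents that mimic the equilibrium.

## 5. Lower Bounds

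DEFINITION 7. *Trivial game: A game is trivial if $u(a,b)$ does not depend on $a$, or if some action earns the largest entry of $u$ against every $b$.*

The criteria do not conflict in a trivial game. In the first case regret is always zero, and in the second a fixed action is perfect. Every other game contains the following structure.

DEFINITION 8. *Dilemma: A dilemma at scale $\rho\in(0,1]$, with constant $\gamma>0$, consists of actions $a_0,a_1\in A$ and mixed actions $y^+,y^-\in\Delta B$ such that:*

- *all entries of $y^\pm$ are at least $\gamma$, and both relative entropies between $y^+$ and $y^-$ are at most $\rho^2$;*
- *$a_0$ is a best reply to both, and $\gamma\rho\le u(a_0,y^\pm)-u(a_1,y^\pm)\le\rho$;*
- *$u(a_0,y^+)-u(a_0,y^-)\ge\gamma\rho$.*

LEMMA 5.1. *Every nontrivial game has a dilemma at scale 1. A game with no weakly dominant action has dilemmas at all scales $\rho\in(0,1]$, with a common constant $\gamma$. In such a game, some oblivious opponent forces expected regret $\Omega(\sqrt T)$ on every learner.*

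The proof is in Appendix D.

THEOREM 5.2. *For every nontrivial game there are $K$, $H$ and $\kappa>0$ with the following property. Let $1\le r\le\kappa T$, and suppose a learner has expected shortfall at most $r$ at time $T$ against every agent in $\mathcal M(K,H)$. Then for every $I\ge1$ there is an opponent with $\mathrm{Cap}_T\le I$ against which*
$$\mathbb E\,\mathrm{Reg}_T\ge\kappa\min\{T,\ IT/r\}.$$
*If there is no weakly dominant action, the opponent can be chosen so that, for a suitable $\pi'$, the sum in Equation 2 is at most $I$ along every play.*

PROOF: We construct a target agent and then let opponents of small capacity imitate it. We take $\kappa\le\gamma/32$.

*The target agent.* Take a dilemma at scale $\rho$, and set $m=\lceil4/\gamma\rceil$ and $K=2m-1$. Call a round *generous* if every window of $m$ consecutive rounds among the preceding $K$ contains a play of $a_1$. Call it *stingy* otherwise. The agent $o_\rho$ plays $y^+$ in generous rounds and $y^-$ in stingy rounds.

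From any state, the learner can produce any list of $K$ joint-actions in $K$ rounds with probability at least $\gamma^K$. So Equation 1 has a solution of range at most $K\gamma^{-K}$ on lists without blanks. Extending it backwards to the initial lists adds at most $2K$ to the range. Thus $o_\rho\in\mathcal M(K,H)$ with $H=K\gamma^{-K}+2K$.

Let $\Delta=u(a_0,y^+)-u(a_1,y^+)\le\rho$. Playing $a_1$ in every $m$-th round and $a_0$ otherwise shows that $U^*\ge u(a_0,y^+)-\Delta/m$.

Now consider any play of length $T$, with $S$ stingy rounds. A window without $a_1$ makes the next $m$ rounds stingy, so there are at most $1+S/m$ maximal runs of generous rounds. A run of length $n$ contains at least $\lfloor(n-1)/m\rfloor\ge n/m-1$ plays of $a_1$. So $a_1$ is played in at least $(T-2S)/m-1$ generous rounds. The sum of the learner's payoffs against the opponent's mixed actions is therefore at most
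$$T\,u(a_0,y^+)-\gamma\rho S-\Delta\Big(\frac{T-2S}m-1\Big)\le TU^*-\frac{\gamma\rho S}2+1.\tag{5}$$

The hypothesis on the learner gives $\mathbb E S\le4r/(\gamma\rho)$. Put $\rho_0=16r/(\gamma T)\le1/2$. For $\rho\ge\rho_0$, Markov's inequality shows that against $o_\rho$, with probability at least $1/2$,
$$S<\frac{8r}{\gamma\rho}\le\frac T2.\tag{6}$$

We need two more observations. First, any $n$ generous rounds require at least $n/m$ earlier plays of $a_1$. Second, against an opponent that always plays $y^+$ or $y^-$, the expected regret is at least $\gamma\rho$ times the expected number of plays of $a_1$, since $a_0$ is a best reply in every round.

*The first imitator.* Let $\rho\ge\rho_0$ and $n=\lceil8r/(\gamma\rho)\rceil$. The opponent $o^+_\rho$ follows $o_\rho$ until it has played $y^-$ in $n$ rounds, and plays $y^+$ from then on. Take $\pi'$ to be the opponent that always plays $y^+$. Then the sum in Equation 2 is at most $n\rho^2\le16r\rho/\gamma$ along every play.

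On the event in Equation 6 the imitation never ends, and at least $T/2$ rounds are generous. Hence, against $o^+_\rho$,
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\gamma\rho T}{4m}.\tag{7}$$

*All nontrivial games.* Take $\rho=1$ and $\lambda=\min\{1,\gamma I/(16r)\}$. Let the opponent decide privately, before round 1, to be $o_1^+$ with probability $\lambda$ and to play $y^+$ forever otherwise. By convexity of relative entropy, its capacity is at most $16\lambda r/\gamma\le I$. The expected regret is at least $\lambda\gamma T/(4m)$. This proves the first assertion.

*The pathwise assertion.* Now dilemmas exist at all scales. If $I\ge\rho_0^2T$, then $\lambda\ge\rho_0$. In that case use $o^+_\rho$ with $\rho=\lambda$, and apply Equation 7.

If $I<\rho_0^2T$, take $\rho=\rho_0$ and $n=\lfloor I/(2\rho^2)\rfloor$, so that $I/(4\rho^2)\le n<T/2$. A second imitator follows $o_\rho$ until it has played $y^+$ in $n$ rounds, and plays $y^-$ from then on. Relative to the opponent that always plays $y^-$, the sum in Equation 2 is at most $n\rho^2\le I$. By Equation 6, the $n$-th generous round is reached with probability at least $1/2$. The expected regret is therefore at least
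$$\frac{\gamma\rho n}{2m}\ge\frac{\gamma^2}{128m}\cdot\frac{IT}r.$$
Choosing $\kappa=\gamma^2/(128m)$ covers all cases. □

COROLLARY 5.3. *Fix a nontrivial game, and fix $K,H$ at least as large as in Theorem 5.2. For large $T$, for $\sqrt T\log^3T\le r\le\kappa T$, and for $I\ge1$, Table I is correct within a factor $O(\log^3T)$. One learner attains it for all $I$ simultaneously.*

PROOF: We may take $D=O(\log T)$. For the upper bound, apply Theorem 3.3 with budget $r/(201\log_2T)$, recalling that $\Lambda=0$ when there is a weakly dominant action. The lower bound is Theorem 5.2 together with Lemma 5.1. □

The open question in its literal form has a negative answer.

COROLLARY 5.4. *In a nontrivial game, with $K,H$ as in Theorem 5.2, no learner has expected shortfall at most $o(T)$ against every agent in $\mathcal M(K,H)$ and expected regret at most $o(T)$ against every agent that is not memory-bounded.*

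PROOF: By Equation 5, such a learner has $\mathbb ES=o(T)$ against $o_1$. Modify $o_1$ so that in round $t$ it plays a fixed action with probability $2^{-t}$ and otherwise acts as before. The new agent uses infinitely many mixed actions, so it is not memory-bounded.

The probability of any history grows by a factor of at most $\prod_t(1+2^{-t}/\gamma)<\infty$, so $\mathbb ES=o(T)$ still holds. The expected regret is at least $\gamma(T-\mathbb ES)/m-O(1)$, which is linear in $T$. □

## 6. Related Work

The combination of targeted optimality with a fallback guarantee is due to Powers et al. (2007). Chakraborty and Stone (2014) added convergence to a Nash equilibrium against the background of memory-bounded targets, extending the AWESOME algorithm of Conitzer and Sandholm (2007). Both use the security value as the fallback. The handshake of Section 4 is modeled on the signaling phase of CMLeS.

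It is well known that regret minimization can be a poor response to a reactive opponent. De Farias and Megiddo (2006) make the point with tit-for-tat, and Arora et al. (2012) formalize it through policy regret.

The closest work to ours is that of Arora et al. (2018). They exhibit settings in which policy regret and external regret are incompatible, and they show that the two are compatible when both players use suitably stable no-regret algorithms. The qualitative conflict behind Corollary 5.4 is therefore not new. The contributions here are a regret bound against every opponent for a learner that best responds to its targets, and a matching lower bound in every nontrivial game. Recent work on adaptive opponents (Liu et al., 2026; Arora, 2026) bounds policy-type regret under restrictions on the opponent's memory. We know of no earlier bound on the trade-off in Table I.

Several of our tools are borrowed.

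- Following an optimistic hypothesis until a test fails is the design of the best-of-both-worlds bandit algorithm of Bubeck and Slivkins (2012).
- Trade-offs that constrain a product of two regrets appear in Lattimore (2015).
- Definition 4 is the information-radius form of channel capacity, applied to the directed information of Massey (1990).
- Using the Donsker–Varadhan inequality to charge adaptivity to information follows Russo and Zou (2016).
- TEST is a randomization test in the classical statistical sense, with treatments built from the payoff functions $v_a$.

## 7. Conclusion and Future Work

In a nontrivial game, no learner can be optimal against memory-bounded agents and have no regret against all others. What a learner can do is governed by the opponent's capacity. With a shortfall of $r$, each unit of capacity costs about $T/r$ in regret. TONE pays this price without knowing the capacity, and up to logarithmic factors no learner pays less.

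Three questions remain open. Our bounds are tight in $T$, $r$ and $I$, but we have not determined the optimal dependence on the memory size $K$. We have treated only external regret, and it would be useful to know whether swap regret obeys the same law. Finally, in a population that mixes memory-bounded agents with arbitrary ones, one would like to best respond to the former while having no regret against the latter.

## Appendix

### A. Proof of Lemma 2.1

There are at most $N_K$ states. Extend $\phi$ by zero to the infeasible ones.

*Statement (i).* By Equation 1, under any policy the quantity $v(a_t,b_t)+\phi(x_{t+1})-\phi(x_t)-g_v$ has nonpositive conditional mean. Its conditional range has length at most $1+H$. Azuma's inequality and a union bound over $s$ give (i), with excess $H+O((1+H)\sqrt{s\ln T})$.

*Statement (ii).* Let $n(x)$ count the earlier visits to $x$ in the current run. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-T^{-3}/2$. Every empirical distribution of the opponent's actions at a state $x$ is within $\xi/\sqrt{n(x)}$ of $\pi(\cdot|x)$ in $\ell_1$ norm, where $\xi=O(|B|\sqrt{\ln(N_K|B|T)})$. Call a distribution *plausible* at $x$ if it lies within this distance of the empirical one. All distributions are plausible when $n(x)=0$.

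The policy $L_v$ makes a new plan whenever the count of the current state is zero or a power of two. A plan consists of $\tilde g\in[0,1]$, a function $\tilde\phi$ with values in $[0,H]$, and plausible distributions $\tilde\pi$. It maximizes $\tilde g$ subject to
$$\tilde g+\tilde\phi(x)\le\max_a\sum_b\tilde\pi(b|x)\big[v(a,b)+\tilde\phi(x\circ(a,b))\big]$$
at all states seen so far, including the current one. The policy plays a maximizing action. The true model satisfies the constraints, so $\tilde g\ge g_v$. Hence in each round
$$g_v\le\mathbb E\big[v(a_t,b_t)+\tilde\phi(x_{t+1})\mid\text{past}\big]-\tilde\phi(x_t)+(1+H)\,\|\tilde\pi(\cdot|x_t)-\pi(\cdot|x_t)\|_1 .$$

Sum this over $s$ rounds. The current plan used at least half of the samples now available at $x_t$, so the norms sum to $O(\xi\sqrt{N_Ks})$. The terms in $\tilde\phi$ telescope within each plan, at a cost of at most $H$ per plan. The number of plans is at most
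$$\min\{s,\ N_K(2+\log_2T)\}\le\sqrt{sN_K(2+\log_2T)}.$$
Azuma's inequality replaces the conditional expectations by realized values at a cost of $O((1+H)\sqrt{s\ln T})$ for all $s\le T$, with failure probability at most $T^{-3}/2$. □

### B. Proof of Lemma 3.1

Work on $\mathcal G$, and write $g=g_{v_a}$.

**Step 1: the position of $c$.** In the run of $L_u$ before the test, $X\ge U^*\tau-D\sqrt\tau$. The total of $v_a$ in that run is at least $X+R/2$ and at most $g\tau+D\sqrt\tau$. Also,
$$D\sqrt\tau\le\eta\tau+\frac{D^2}{4\eta}=\eta\tau+\frac{R_0}8\le\eta\tau+\frac R8.$$
Since $X/\tau+R/(4\tau)=c+6\eta$, these inequalities give
$$U^*\le c+7\eta-\frac R{8\tau},\qquad g\ge c+5\eta+\frac R{8\tau}.$$
Now $R/(8\tau)\ge R/(8T)=4\varepsilon-4\eta$, and $\varepsilon\ge\eta$. Therefore
$$U^*\le c-4\varepsilon+11\eta,\qquad g\ge c+4\varepsilon+\eta,\qquad 2g-U^*\ge c+3\varepsilon.\tag{8}$$
Below we use $D\sqrt s\le\varepsilon s+w$, where $w=D^2/(4\varepsilon)=h/100$.

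**Step 2: probes.** Let $V_s$ be the total of $v_a$ over the first $s$ rounds of a probe. By the definition of $v_a$, we have $W_s+X_s\ge2V_s$. Definition 3 gives $V_s\ge gs-D\sqrt s$ and $X_s\le U^*s+D\sqrt s$. By Equation 8,
$$Z_s\ge(2g-U^*-c)s-3D\sqrt s\ge-3w>-h.$$
So the probe is not low. Similarly,
$$X_s\ge2gs-2D\sqrt s-cs-Z_s\ge cs-2w-(h+2)\ge cs-2h.$$
The regret of the probe is thus at most $Z_s+2h\le4h$.

**Step 3: ordinary trials.** The guarantee of NR and Definition 3(i) give
$$W_s\le X_s+D\sqrt s\le U^*s+2D\sqrt s.$$
By Equation 8,
$$Z_s+2\varepsilon s\le11\eta s+2w.$$
Suppose the trial ends after $s$ rounds without being low. Then either $Z_s\ge h$, or $Z_s>-h$ and $\varepsilon s\ge h$. In both cases the left side is at least $h$, so $s\ge h/(12\eta)$. At most $12\eta T/h=12r/h\le N/4$ such trials fit into $T$ rounds. Together with Step 2, this shows that the test does not fail.

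**Step 4: payoffs.** The first $s$ rounds of an ordinary trial earn
$$X_s\ge W_s-D\sqrt s\ge cs-(h+1)-\varepsilon s-w\ge(c-\varepsilon)s-2h.$$
Probes satisfy the same bound by Step 2. Finally, $c-\varepsilon\ge U^*-11\eta$ by Equation 8. □

### C. Proof of Lemma 3.2

Imagine that all $N$ trials are run to their ends, ignoring failures, the guard and the horizon. Give weight $0$ to a low probe, weight $e^{-2p}$ to an ordinary trial that is not low, and weight $1$ to every other trial. If the real test is passed, the product of the weights is at least $e^{-pN/2}$.

Condition on everything before a given trial. Whether the trial is low depends only on the opponent's next $s_{\max}$ actions. Let $q_1$ be the probability that it is low if it is a probe, and $q_0$ the probability if it is ordinary. Sluggishness gives $q_1\ge q_0-1/4$.

Since $p\le1/4$, we have $(1-p)(1-e^{-2p})\ge2p(1-p)^2\ge p$. The conditional mean of the weight is therefore
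$$1-pq_1-(1-p)(1-e^{-2p})(1-q_0)\le1-p(1+q_1-q_0)\le1-\tfrac34p.$$
So the product has mean at most $e^{-3pN/4}$. By Markov's inequality and Equation 3, the test is passed with probability at most $e^{-pN/4}\le\exp(-2^k/140)$. □

### D. Proof of Lemma 5.1

*A weakly dominant action exists.* Call it $a_0$. Since the game is nontrivial, the row $u(a_0,\cdot)$ is not constant, and some action $a_1$ has a different row. Let $y^-$ be uniform. Obtain $y^+$ by mixing it slightly with an action that maximizes $u(a_0,\cdot)$. Both have full support, so $a_1$ is strictly worse than $a_0$ against each. This is a dilemma at scale 1 for small enough $\gamma$.

*No weakly dominant action exists.* We claim that some $y$ of full support has two best replies with different rows. If not, the interior of $\Delta B$ is covered by disjoint open sets, on each of which one row is the unique maximal row. By connectedness, one row is maximal on the whole interior. By continuity it is weakly dominant, a contradiction.

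Fix such a $y$. Let $z_a$ be the orthogonal projection of the row $u(a,\cdot)$ onto the vectors whose entries sum to zero. Best replies to $y$ with different rows have different projections, because their payoffs agree at $y$. Among the best replies, choose $a_0$ with the longest projection $z=z_{a_0}$, and choose $a_1$ with $z_{a_1}\ne z$. Then $z\neq0$. Every best reply $a$ satisfies $\langle z_a,z\rangle\le\|z\|^2$, and the inequality is strict for $a_1$. Put
$$y^-=y+\theta\rho z,\qquad y^+=y+2\theta\rho z.$$

For a small constant $\theta>0$ and all $\rho\in(0,1]$, these vectors have entries bounded away from zero, and $a_0$ is a best reply to both. Their relative entropies are $O(\theta^2\rho^2)$. The three payoff differences in Definition 8 are fixed positive multiples of $\theta\rho$. Choosing first $\theta$ and then $\gamma$ small enough gives the required dilemmas.

Finally, let the opponent play $y$ independently in each round. Any learner earns at most $T\,u(a_0,y)$ in expectation, while
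$$\mathbb E\,W_T\ge T\,u(a_0,y)+\tfrac12\,\mathbb E\Big|\sum_{t\le T}\big(u(a_0,b_t)-u(a_1,b_t)\big)\Big|.$$
The summands are independent, identically distributed and bounded, with mean zero and positive variance. So the last expectation is $\Omega(\sqrt T)$. □
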